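# Oversmoothing and the Uniform Optimality of Cross-Validation for Square-Integrable Densities

Claude

*Autonomous unpublished manuscript*

For a univariate Gaussian or Epanechnikov kernel estimate, least squares cross-validation has expected integrated squared error at most $1+Cn^{-1/10}$ times that of the best bandwidth for the sample. This holds for every square-integrable density and every $n\ge n_0$, with $C$ and $n_0$ independent of the density. No data-based bandwidth has a better worst-case rate. Matching upper and lower bounds are also proved for histograms and univariate frequency polygons with a random origin, for regular kernels of finite order, and for full bandwidth matrices in any fixed dimension. In each case the rate is set by a scale-free form of the Terrell–Scott bound on the number of bins.

KEY WORDS: Bandwidth matrix; Histogram; Frequency polygon; Kernel density estimators; Oracle inequality.

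## 1. INTRODUCTION

Terrell and Scott (1985) observed that a density of given scale cannot be arbitrarily smooth. They deduced that an asymptotically optimal histogram needs at least $(2n)^{1/3}$ bins; see also Terrell (1990). Such a rule asks little of the density, but it may be far from the optimum. Cross-validation (Rudemo 1982; Bowman 1984) aims at the optimum itself, but its guarantees have depended on the unknown density $f$.

Following Hall (1983), Stone (1984) proved that cross-validation is asymptotically optimal among diagonal bandwidths when $f$ and its marginals are bounded. Wegkamp (1999) also assumed boundedness. The finite-sample inequalities of Dalelane (2005), Goldenshluger and Lepski (2011), and Lacour et al. (2017), for this and other selectors, have remainders that depend on $f$. Birgé (2014) admitted unbounded densities, as did Devroye and Lugosi (1996) for absolute error, but with leading constants greater than one.

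In this article we show that oversmoothing removes the dependence on $f$. For the estimates described in Section 2, cross-validation is asymptotically optimal uniformly over all square-integrable densities. The bound has no additive remainder and allows any nonrandom set of bandwidth matrices. Its rate cannot be improved when that set includes all scalar bandwidths.

## 2. THREE ESTIMATES AND THEIR CROSS-VALIDATION

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a density $f\in L^2(\mathbb R^d)$ with characteristic function $\phi$. A *bandwidth* is an invertible $d\times d$ matrix $A$, and a *bin* is a translate of $A[0,1]^d$. Write $v_A=|\det A|$ and $V_A(x)=V(A^{-1}x)/v_A$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. For a random variable, $\|Y\|_q=(E|Y|^q)^{1/q}$.

The kernel estimate $n^{-1}\sum K_A(x-X_i)$, with $K$ even, has integrated squared error

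$$L(A)=\|f\|^2-\frac2n\sum_i(K_A*f)(X_i)+\frac1{n^2}\sum_{i,l}G_A(X_i-X_l),\tag{2.1}$$

where $G=K*K$. For other pairs $(K,G)$, given in Appendix A, (2.1) is the error of the histogram or the frequency polygon averaged over a uniformly distributed bin origin. The origin is drawn after the bandwidth has been chosen. In all three cases the cross-validation criterion is

$$CV(A)=\frac1{n^2}\sum_{i,l}G_A(X_i-X_l)-\frac2{n(n-1)}\sum_{i\ne l}K_A(X_i-X_l).$$

Let $\tilde V(t)=\int e^{it\cdot x}V(x)\,dx$. We assume the following throughout.

*Conditions A.*

1. $K$ and $G$ are even, are Lipschitz, and integrate to one. They and their gradients decay exponentially.
2. $\tilde K^2\le\tilde G$.
3. For some integer $k\ge1$, called the order, the function $b=1-2\tilde K+\tilde G$ satisfies $b(t)\asymp\min(|t|,1)^{2k}$.

The histogram has order 1. The frequency polygon and the Gaussian and Epanechnikov kernels have order 2. The conditions imply $L\ge0$, $|G|\le G(0)$, and $(1-\tilde K)^2\le b$. The integrated mean squared error is

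$$M(A)=EL(A)=B(A)+\frac1n\Big\{\frac{G(0)}{v_A}-\langle f,G_A*f\rangle\Big\},\qquad B(A)=\int b(A^Tt)|\phi(t)|^2\frac{dt}{(2\pi)^d}.\tag{2.2}$$

The positive constants $c$, $C$, and $n_0$, and those implied by $\asymp$, depend only on $K$, $G$, $d$, and any subscript shown. They never depend on $f$.

## 3. BOUNDS ON THE COST OF CHOOSING A BANDWIDTH

A count of bins requires a range, whereas the probability of a bin does not. For a smooth density on the line,

$$\tfrac43\|f\|_\infty^{3/2}\le\int f^{1/2}|f'|\le\|f'\|,$$

an inequality of Sz.-Nagy (1941). Hence no bin of the asymptotically optimal width $(6/n\|f'\|^2)^{1/3}$ of Scott (1979) has probability above $\frac32n^{-1/3}$. We need a version of this fact that holds without derivatives or asymptotics.

Let $p(A)$ be the largest probability of a bin, and put

$$p_n=\begin{cases}n^{-d/(d+2k)},&d<2k,\\ (n^{-1}\log n)^{1/2},&d=2k,\\ n^{-1/2},&d>2k.\end{cases}$$

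Note that $p_n\ge cn^{-1/2}$ in every case.

*Theorem 1.* Under conditions A, for every density $f\in L^2$, every $n\ge2$, and every $A$,

$$M(A)\asymp B(A)+\frac1{nv_A},\qquad p(A)\le Cp_n\{nv_AM(A)\}^{1/2}.\tag{3.1}$$

Thus, if the squared bias is at most a fixed multiple of the variance, at least $c/p_n$ bins are needed to hold half of the probability. This forces enough averaging to control the random error at all bandwidths at once.

*Theorem 2.* Under conditions A, for every density $f\in L^2$ and every $n\ge2$, there is a random variable $\xi$, not depending on $A$, such that

$$Z=\sup_A\frac{|L(A)-M(A)|+|CV(A)-\xi-L(A)|}{M(A)}$$

satisfies $\|Z\|_q\le C_q\,p_n^{1/2}$ for all $1\le q<\infty$. The supremum is over all invertible matrices.

Our main result follows from this. Selection rules are understood to be measurable.

*Theorem 3.* Assume conditions A. Let $\mathcal A$ be a nonrandom set of bandwidths, and suppose that $\hat A$ minimizes $CV$ over $\mathcal A$. Then for every density $f\in L^2$ and every $n\ge n_0$,

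$$EL(\hat A)\le(1+Cp_n^{1/2})\,E\inf_{\mathcal A}L\le(1+Cp_n^{1/2})\inf_{\mathcal A}M.$$

Moreover, $L(\hat A)/\inf_{\mathcal A}L\to1$ almost surely, and this remains true if $\mathcal A$ depends on $n$ and on the data.

A minimizer exists if $\mathcal A$ is compact. For $\mathcal A=\{hI:h>0\}$, one exists almost surely if $2K(0)>G(0)$, as in all the examples named above. Indeed, $CV(hI)$ then tends to $+\infty$ as $h\to0$ and to zero from below as $h\to\infty$.

*Theorem 4.* Assume conditions A, and let the nonrandom set $\mathcal A$ contain $hI$ for every $h>0$. For every $n\ge n_0$ and every data-based choice $\hat A\in\mathcal A$, there is a bounded, infinitely differentiable density for which

$$EL(\hat A)\ge(1+cp_n^{1/2})\,E\inf_{\mathcal A}L.$$

## 4. OVERSMOOTHING WITHOUT A MEASURE OF SCALE

Fix a radial density $\Phi$ such that $\Phi(x)\asymp(1+|x|)^{-d-1}$ and such that $\tilde\Phi$ is nonnegative and vanishes outside the unit ball. For example, convolve the multivariate Cauchy density with a multiple of $\tilde\zeta^{\,2}$, where $\zeta\ge0$ is smooth, radial, and supported in $|t|\le\frac12$.

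Put $E_A=\{t:|A^Tt|\le1\}$. Let $\omega(\beta)$ equal $\beta^{d/(d+2k)}$, $\{\beta\log(e+1/\beta)\}^{1/2}$, or $\beta^{1/2}$ according as $d<2k$, $d=2k$, or $d>2k$. Then $\omega$ is increasing, $\omega(1/n)\asymp p_n$, and $\omega(\lambda\beta)\le\lambda^{1/2}\omega(\beta)$ for $\lambda\ge1$.

The next lemma uses the frequency splitting of Nash (1958). The logarithm arises as in Brezis and Gallouet (1980).

*Lemma 1.* Let $P$ be any probability distribution, with characteristic function $\phi$, and let $\beta=v_A\int_{E_A}|A^Tt|^{2k}|\phi|^2$. Then

$$p(A)\le Cv_A\|\Phi_A*P\|_\infty\le Cv_A\int_{E_A}|\phi|\le C\omega(\beta).$$

*Proof.* By a linear change of variables we may take $A=I$. The first inequality holds because $\Phi\ge c$ on $[-1,1]^d$, and the second follows from Fourier inversion. The third is trivial if $\beta\ge1$. Otherwise use $|\phi|\le1$ and the Cauchy–Schwarz inequality to get, for $0<r\le1$,

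$$\int_{|t|\le1}|\phi|\le Cr^d+\beta^{1/2}\Big(\int_{r<|t|\le1}|t|^{-2k}dt\Big)^{1/2}.$$

Take $r=\beta^{1/(d+2k)}$ if $d\le2k$, and let $r\to0$ if $d>2k$. ∎

*Proof of Theorem 1.* The term in braces in (2.2) lies between $0$ and $2G(0)/v_A$. Since $\beta\le Cv_AB(A)$ and $|G|\le C\Phi$, the lemma gives

$$\langle f,G_A*f\rangle\le C\omega\{v_AB(A)\}/v_A.$$

If $v_AB(A)$ is below a small constant $c$, the term in braces is therefore at least $G(0)/2v_A$. If not, $B(A)\ge c/v_A$. This proves the first part of (3.1).

It follows that $nv_AM(A)\ge c$ and $\beta\le Cv_AM(A)$. So $\omega(\beta)\le Cp_n\{nv_AM(A)\}^{1/2}$, and

$$\int_{E_A}|\phi|\le Cp_n\{nM(A)/v_A\}^{1/2}.\tag{4.1}$$

The second part of (3.1) now follows from the lemma. ∎

## 5. THE RANDOM ERROR AT ALL BANDWIDTHS

### 5.1 A Choice of Coordinates

Condition 3 implies that

$$B(A_3)\le C\{B(A_1)+B(A_2)\}\quad\text{if }|A_3^Tt|\le C(|A_1^Tt|+|A_2^Tt|)\text{ for all }t.\tag{5.1}$$

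Splitting $\int|\phi|^2$ at $E_A$ gives $\|f\|^2\le C\{1/v_A+B(A)\}\le CnM(A)$. Hence $M^*=\inf_AM(A)$ is positive.

Choose $A^*$ with $M(A^*)\le2M^*$, and choose $\lambda>0$ so that $A_0=\lambda A^*$ has $v_{A_0}=1/(nM^*)$. By (3.1), $\lambda\le C$, and then (5.1) gives $M(A_0)\le CM^*$. Replacing $X_i$ by $A_0^{-1}X_i$ and $A$ by $A_0^{-1}A$ multiplies $L$, $M$, and $CV$ by $v_{A_0}$. In proving Theorems 2 and 3 we may therefore assume, with $m=nM$, that

$$m(A)\ge\max(1,c/v_A),\qquad m(I)\le C,\qquad\|f\|\le C.\tag{5.2}$$

Let $\kappa(A)=\max(\|A\|,\|A^{-1}\|)$ and $J=(I+AA^T)^{1/2}$. From the singular values of $A$ we see that $\|A\|\le v_J$ and $\|A^{-1}\|\le v_J/v_A$. So $m(A)v_J\ge c\kappa(A)$. Also $E_A\cap E_I\subset E_{J/2}$, and $m(J/2)\le Cm(A)$ by (5.1) and (5.2). Applying (4.1) to $J/2$, we obtain

$$\int_{E_A\cap E_I}|\phi|\le Cp_n\,m(A)\,\kappa(A)^{-1/2},\qquad\operatorname{vol}(E_A\cap E_I)\le\frac C{v_J}\le\frac{Cm(A)}{\kappa(A)}.\tag{5.3}$$

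### 5.2 Two Lemmas

Take a small neighborhood $\mathcal V$ of $I$ and a maximal family of matrices $A_j$ for which the sets $A_j\mathcal V$ are disjoint. By maximality, every $A$ has the form $A_jQ$ with $\|Q-I\|<\frac18$. The $j$th *cell* is $\{A_jQ:\|Q-I\|<\frac12\}$. On a cell, $v_A$, $M(A)$, $\kappa(A)$, and $\Phi_A(x)$ vary by bounded factors.

The Haar measure $v_A^{-d}dA$ of $\{\kappa\le R\}$ is at most $CR^D$, where $D=2d^2$. Consequently

$$\#\{j:\kappa(A^{-1}A_j)\le R\}\le CR^D\quad\text{for all }A\text{ and }R\ge1.\tag{5.4}$$

Write $M_j=M(A_j)$, $\kappa_j=\kappa(A_j)$, and

$$\rho_j=\|\Phi_{A_j}*f\|_\infty/m(A_j).$$

By (4.1), $\rho_j\le Cp_n$. The following lemma, proved in Appendix B, says that few cells come near this bound.

*Lemma 2.* Under (5.2), $\sum_j\rho_j^{\,r}\le C_rp_n^{\,r}$ for all $r\ge r_0=4D+3$.

Next let $\nu[g]=n^{-1}\sum g(X_i)-\int gf$. For a bounded even function $V$, define $U[V]$ by the Hoeffding decomposition

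$$\frac1{n(n-1)}\sum_{i\ne l}V(X_i-X_l)=\langle f,V*f\rangle+2\nu[V*f]+U[V].$$

*Lemma 3.* Let $V$ be even with $|V|\le C\Phi$, and let $q\ge2$.

(a) $\|U[V_{A_j}]\|_q\le C_qM_j(\rho_j+1/n)^{1/2}$.

(b) Suppose $\|u\|^2\le CM_j$. If $|g|\le C\Phi_{A_j}*|u|$, then
$$\|\nu[g]\|_q\le C_qM_j(\rho_j+1/n)^{1/2}.$$
If $|g|\le C\Phi*\Phi_{A_j}*|u|$, then
$$\|\nu[g]\|_q\le C_qM_j\,p_n^{1/2}\kappa_j^{-1/4}.$$

(c) If also $|\tilde V(t)|\le C|t|^k$, then $|V_{A_j}*f|\le\Phi_{A_j}*|u|$ for some $u$ with $\|u\|^2\le CM_j$.

*Proof.* (a) A bounded, symmetric, degenerate kernel $H$ satisfies

$$\Big\|\sum_{i\ne l}H(X_i,X_l)\Big\|_q\le C_q\{n(EH^2)^{1/2}+n^{1/2}\|H\|_\infty\}.$$

This is a weak form of the inequalities of Giné et al. (2000) and Houdré and Reynaud-Bouret (2003). For the kernel of $U[V_{A_j}]$ we have $\|H\|_\infty\le C/v_{A_j}\le Cm(A_j)$ and

$$EH^2\le EV_{A_j}(X_1-X_2)^2\le C\|\Phi_{A_j}\|_\infty\|\Phi_{A_j}*f\|_\infty\le C\rho_j\,m(A_j)^2.$$

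(b) If $\Psi$ is an even density and $|g|\le C\Psi*|u|$, then $g^2\le C\Psi*u^2$. Hence

$$\int g^2f\le C\|u\|^2\|\Psi*f\|_\infty,\qquad\|g\|_\infty^2\le C\|u\|^2\|\Psi\|_\infty.$$

Bernstein's inequality gives $\|\nu[g]\|_q\le C_q\{(\int g^2f/n)^{1/2}+\|g\|_\infty/n\}$, so that

$$\|\nu[g]\|_q\le C_qM_j\Big\{\frac{\|\Psi*f\|_\infty+\|\Psi\|_\infty/n}{m(A_j)}\Big\}^{1/2}.$$

For the first assertion take $\Psi=\Phi_{A_j}$. For the second take $\Psi=\Phi*\Phi_{A_j}$, whose transform vanishes off $E_{A_j}\cap E_I$, and use (5.3).

(c) Let $\eta$ be a Schwartz function with $\tilde\eta=1$ on the unit ball. With $A=A_j$,

$$V_A*f=V_A*(f-\eta_A*f)+\eta_A*(V_A*f).$$

Take $u=C(|f-\eta_A*f|+|V_A*f|)$. Plancherel's theorem and condition 3 give $\|u\|^2\le CB(A)$. ∎

### 5.3 Proof of Theorem 2

It is enough to treat large $q$. Put $\xi=-\|f\|^2-2\nu[K*f]$ and

$$Y_1=U[K_A],\qquad Y_2=U[G_A],\qquad Y_3=\nu[(G_A-K_A)*f],$$

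$$Y_4=\nu[K_A*(f-K*f)],\qquad Y_5=\nu[K*(f-K_A*f)].$$

Direct calculation gives

$$L-M=(1-1/n)Y_2+2Y_3-\tfrac2n\nu[G_A*f],\qquad CV-\xi-L=-2Y_1-2Y_4+2Y_5.$$

On cell $j$ we have $n^{-1}|\nu[G_A*f]|\le C\rho_jM_j\le Cp_nM(A)$. It remains to bound $\sup_A|Y_i|/M$ for each $i$.

*A single cell.* Write $A=A_jQ$, so that $K_A=(K_Q)_{A_j}$. The functions $1-\tilde K$ and $1-\tilde G$ are smooth and $O(|t|^k)$. Hence $G-K$ satisfies the hypotheses of Lemma 3(c). So do the partial derivatives of $K_Q$ and $G_Q$ with respect to the entries of $Q$, uniformly in $Q$. Also $\|f-K*f\|^2\le B(I)\le CM_j$.

Each $Y_i$ is Lipschitz in $Q$. For $q>d^2$, Morrey's inequality bounds its oscillation on the cell by $C_q(\int|\nabla_QY_i|^q\,dQ)^{1/q}$. Applying Lemma 3 to the derivatives, and for $i\le4$ to the values at $A_j$, we get

$$\Big\|\sup_{\text{cell }j}|Y_i|/M\Big\|_q\le C_q(\rho_j+1/n)^{1/2},\quad i\le4,\tag{5.5}$$

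$$\Big\|\operatorname*{osc}_{\text{cell }j}Y_5\Big\|_q\le C_qM_j\,p_n^{1/2}\kappa_j^{-1/4}.\tag{5.6}$$

*The terms $Y_1,\dots,Y_4$ on cells with $\rho_j>n^{-10}$.* By Lemma 2 there are at most $Cn^{10r_0}$ such cells. The sum of the $q$th powers of (5.5) over them is at most

$$C_q(p_n^{q/2}+n^{10r_0-q/2}).$$

This is at most $C_qp_n^{q/2}$ when $q\ge40r_0$, since $p_n\ge cn^{-1/2}$.

*The terms $Y_1,\dots,Y_4$ on cells with $\rho_j\le n^{-10}$.* Here $\|\Phi_{A_j}*f\|_\infty=n\rho_jM_j\le M_j/n$. Throughout the cell, therefore, each of the four terms is at most $C(\Xi_j+M_j/n)$ in absolute value, where

$$\Xi_j=\frac1{n^2}\sum_{i\ne l}\Phi_{A_j}(X_i-X_l)=\frac{M_j}n\sum_{i\ne l}\gamma_j(X_i-X_l),\qquad\gamma_j=\frac{\Phi_{A_j}}{m(A_j)}\le C.$$

Join $i$ to $l$ when $\gamma_j(X_i-X_l)>n^{-2}$. Given $X_i$, this has probability at most $n^2\rho_j$. Let $H_j$ be the event that the resulting graph contains a forest with $r$ edges. There are at most $n^{2r}$ such forests. Integrating out leaves one at a time gives

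$$P(H_j)\le(n^4\rho_j)^r\le\rho_j^{\,r/2}.\tag{5.7}$$

Off $H_j$ the graph has fewer than $2r$ nonisolated vertices, and so

$$\Xi_j\le C_rM_j/n.\tag{5.8}$$

In any case $\Xi_j\le CnM_j$. By Lemma 2, the union of these events $H_j$ has probability at most $Cn^{-10(r/2-r_0)}$. For $r$ large in terms of $q$, the supremum of $|Y_i|/M$ over all these cells therefore has $L^q$ norm at most $C_q/n$.

*The term $Y_5$.* By (5.4) and (5.6), for $q>8D$ the variable

$$Z'=\sup_j\ \kappa_j^{1/8}M_j^{-1}\operatorname*{osc}_{\text{cell }j}Y_5$$

satisfies $\|Z'\|_q\le C_qp_n^{1/2}$.

Write $A=WO$ with $W$ positive definite and $O$ orthogonal, and follow the path $W^sO$, $0\le s\le1$. We have $|W^st|\le|t|+|A^Tt|$ and $v_{W^s}\ge\min(1,v_A)$. By (5.1) and (5.2), $M\le CM(A)$ along the path.

Cut the path at the points where $\kappa(W^s)=\kappa(A)^s$ equals $(9/8)^i$, $i=0,1,\dots$. The ends of the $i$th piece lie in a common cell, for which $\kappa_j\ge c(9/8)^i$. Summing a geometric series gives

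$$|Y_5(A)-Y_5(O)|\le CZ'M(A).$$

Finally, the orthogonal matrices are covered by a bounded number of cells with $\kappa_j\le C$. For these, $M_j\le C/n\le CM(A)$, $|K|\le C\Phi_{A_j}$, and $\|f-K_{A_j}*f\|^2\le M_j$. Lemma 3(b) and (5.6) then give $\|\sup_O|Y_5(O)|\|_q\le C_qp_n^{1/2}/n$. ∎

### 5.4 Proof of Theorem 3

If $Z\le\frac14$, then $|CV-\xi-L|\le ZL/(1-Z)$ at every bandwidth. Hence

$$L(\hat A)\le(1-2Z)^{-1}\inf_{\mathcal A}L\le(1+4Z)\inf_{\mathcal A}L,\tag{5.9}$$

however $\mathcal A$ was chosen. Theorem 2, with $q$ large, and the Borel–Cantelli lemma give $Z\to0$ almost surely. This proves the last assertion.

Now let $\mathcal A$ be nonrandom and put $M_{\mathcal A}=\inf_{\mathcal A}M\ge1/n$. We have

$$(1-Z)M_{\mathcal A}\le\inf_{\mathcal A}L\le(1+Z)M_{\mathcal A}.$$

So $E\inf_{\mathcal A}L\ge M_{\mathcal A}/2$ for $n\ge n_0$. By (5.9), the expected excess loss on $\{Z\le\frac14\}$ is at most $5M_{\mathcal A}EZ$.

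On the complementary event we use $L(A)\le C(1+1/v_A)$, and so we must bound $1/v_{\hat A}$. Let $\epsilon\le cn^{-21}/M_{\mathcal A}$, with $c$ small. Since $\|\Phi_A*f\|_\infty\le Cv_A^{-1/2}$, every cell that meets $\{v_A\le\epsilon\}$ has

$$\rho_j\le C\epsilon^{1/2}\le n^{-10}.$$

On such a cell $M(A)\le C/(nv_A)$, because $B\le C\|f\|^2\le C$.

Take $r=2r_0+12$ in (5.7). By Lemma 2, inequality (5.8) holds for all these cells outside an event of probability $C\epsilon^3$. Outside that event, for $n\ge n_0$,

$$CV(A)\ge\frac{G(0)}{nv_A}-C\Xi_j\ge\frac{G(0)}{2n\epsilon}\quad\text{whenever }v_A\le\epsilon.$$

On the other hand, any $A'\in\mathcal A$ with $M(A')\le2M_{\mathcal A}$ has

$$CV(A')\le C/v_{A'}\le CnM_{\mathcal A}<\frac{G(0)}{2n\epsilon}.$$

Thus $P(v_{\hat A}\le\epsilon)\le C\epsilon^3$ for all such $\epsilon$, which gives $\|L(\hat A)\|_2\le Cn^{21}M_{\mathcal A}$. Theorem 2 gives $P(Z>\frac14)\le Cn^{-44}$. By the Cauchy–Schwarz inequality, $E[L(\hat A);Z>\frac14]\le CM_{\mathcal A}/n$. ∎

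## 6. LEAST FAVORABLE DENSITIES

To prove Theorem 4 we begin with a density that attains the order of the bound in Theorem 1. We add a ripple whose amplitude makes resolving it and ignoring it equally good. That $M$ can have competing minima is familiar from Marron and Wand (1992). Perturbation arguments for bandwidth selection go back to Hall and Marron (1987, 1991).

We shall fix a large frequency $T$, then a large scale $S$, and then take $n$ large.

*The base density.* Let $f_0=\int\Phi_{sI}\,\pi(ds)$, where $\pi$ is the following distribution on $[S,\infty)$.

- If $d<2k$, it is concentrated at $n^{1/(d+2k)}$.
- If $d=2k$, it makes $s^d$ uniform on $[S^d,(n\log n)^{1/2}]$.
- If $d>2k$, it has mass $S^{k+d/2}n^{-1/2}$ at $S$ and the rest at $n^{1/(d+2k)}$.

In each case, for large $n$ and with constants independent of $S$,

$$\int|t|^{2k}\tilde f_0(t)^2dt\asymp\iint\max(s,s')^{-d-2k}\,\pi(ds)\pi(ds')\asymp1/n.$$

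The function $\tilde f_0$ is radial and vanishes for $|t|>1/S$. Let $F(A)$ denote $nM(A)$ under $f_0$. Then condition 3 and (3.1) give

$$c\{v_A^{-1}+\min(\|A\|,S)^{2k}\}\le F(A)\le C\{v_A^{-1}+\|A\|^{2k}\}.$$

In particular $F(I)\le C_0$. For large $S$, the set $\{F\le C_0+4\}$ lies in a compact set $\mathcal C$ of invertible matrices that depends on neither $S$ nor $n$.

Since $\Phi_{sI}\ge c(S/s)^d\Phi_{SI}$ for $s\ge S$, we also have, for large $n$,

$$f_0\ge\mu\Phi_{SI},\qquad\mu\ge c\max(p_n,\ S^{k+d/2}n^{-1/2}).\tag{6.1}$$

Finally, $\|f_0\|_\infty\to0$ as $n\to\infty$.

*The ripple.* Let $\zeta$ be a smooth even density supported in $1\le|t|\le2$, so that $\int\tilde\zeta=0$. For $V=K$ or $G$ and $A\in\mathcal C$, the Lipschitz condition gives

$$\int\tilde V(TA^Tt)\zeta(t)\,dt=\int\{V_A(x)-V_A(0)\}\tilde\zeta(Tx)\,dx=O(T^{-d-1}).$$

Pass to a Riemann sum. This yields a finite symmetric set of points $t_l$ with $T\le|t_l|\le2T$, and symmetric weights $\lambda_l>0$ of sum one, such that $|\sum\lambda_l\tilde V(A^Tt_l)|\le CT^{-d-1}$ on $\mathcal C$. Define the real function

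$$g(x)=n^{-1/2}\,\frac{\Phi_{SI}(x)}{\|\Phi_{SI}\|}\sum_l\lambda_l^{1/2}e^{it_l\cdot x},$$

and put $f_a=f_0+ag$.

For large $S$, the transforms of $f_0$ and of the separate summands of $g$ have disjoint supports. Hence $\int g=0$ and $n\|g\|^2=1$. Whenever $f_a\ge0$, its risk satisfies

$$nM_a(A)=F(A)-a^2\theta(A)+a^2,$$

where

$$\theta(A)=\vartheta(A)-(n-1)\langle g,G_A*g\rangle\le\vartheta(A),\qquad\vartheta(A)=2n\langle g,K_A*g\rangle.$$

Both $\theta$ and $\vartheta$ are bounded. As $S\to\infty$, $n\langle g,V_A*g\rangle$ tends to $\sum\lambda_l\tilde V(A^Tt_l)$ uniformly on $\mathcal C$. So $|\theta|+|\vartheta|\le CT^{-d-1}$ on $\mathcal C$ once $S$ is large.

For $h=c/T$ with $c$ small, we have $\theta(hI)\ge\frac12$ and $F(hI)\le C_1T^d$. Put $\bar a^2=2(C_1T^d+1)$, and fix $T$ so large that

$$\bar a^2(|\theta|+|\vartheta|)\le\tfrac12\quad\text{on }\mathcal C.\tag{6.2}$$

By (6.1), $|g|\le C_TS^{d/2}n^{-1/2}\Phi_{SI}\le C_TS^{-k}f_0$. Fix $S$ so large that all of the above holds and $|ag|\le f_0/2$ for $|a|\le2\bar a$. These $f_a$ are then bounded, infinitely differentiable densities. From now on constants may depend on $T$ and $S$. Again by (6.1),

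$$n\int g^2/f_0\le C/p_n.\tag{6.3}$$

*A tie.* Let $\psi_1(a)$ and $\psi_2(a)$ be the infima of $F-a^2\theta$ over $\mathcal A\cap\mathcal C$ and over $\mathcal A\setminus\mathcal C$. On $[0,\bar a]$, (6.2) gives $-\frac12\le\psi_1\le C_0+\frac12$. Since $F(hI)-\bar a^2\theta(hI)\le-1$, the matrix $hI$ lies outside $\mathcal C$ and $\psi_2(\bar a)\le-1$. Also $\psi_2(0)\ge C_0+4$. Both functions are continuous, so $\psi_1(a_*)=\psi_2(a_*)$ for some $a_*\in(0,\bar a)$.

Choose $A'\in\mathcal A\cap\mathcal C$ and $A''\in\mathcal A\setminus\mathcal C$ that attain these infima to within $p_n^{1/2}\le1$. Then

$$a_*^2\vartheta(A'')\ge a_*^2\theta(A'')\ge(C_0+4)-(C_0+\tfrac12)-1=\tfrac52,$$

while $a_*^2\vartheta(A')\le\frac12$. Let $P_*$ be the law of the sample under $f_{a_*}$. Under $P_*$ the statistic

$$\Gamma=2\sum_i\{(K_{A''}-K_{A'})*g\}(X_i)$$

has mean $a_*\{\vartheta(A'')-\vartheta(A')\}\ge2/\bar a$ and variance at most $C\|f_0\|_\infty\to0$.

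*Proof of Theorem 4.* Put $a_\pm=a_*\pm\Lambda p_n^{1/2}$, with $\Lambda$ a constant to be chosen. Let $L_\pm$ and $L_*$ be the losses (2.1) of the same sample for the densities $f_{a_\pm}$ and $f_{a_*}$. Define the regrets

$$R_\pm=n\{L_\pm(\hat A)-\inf_{\mathcal A}L_\pm\}\ge0.$$

Apart from the term $\|f_a\|^2$, which does not involve $A$, the loss is affine in $a$. Bounding $\inf L_+$ by $L_+(A'')$ and $\inf L_-$ by $L_-(A')$, we obtain

$$R_++R_-\ge n\{2L_*(\hat A)-L_*(A')-L_*(A'')\}+\Lambda p_n^{1/2}\Gamma.$$

Both $A'$ and $A''$ minimize $nM_{a_*}$ over $\mathcal A$ to within $p_n^{1/2}$, and the infimum is at most $C$. The first term on the right is therefore at least $-C(Z+p_n^{1/2})$, where $Z$ is the variable of Theorem 2 for $f_{a_*}$. By that theorem we can fix $\Lambda$ so that, for large $n$,

$$P_*(R_++R_-\ge p_n^{1/2})\ge\tfrac34.$$

Let $P_\pm$ be the laws of the sample under $f_{a_\pm}$. By (6.3),

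$$E_*\frac{dP_*}{dP_\pm}=\Big(1+\Lambda^2p_n\int g^2/f_{a_\pm}\Big)^n\le C.$$

By Markov's inequality, both ratios $dP_\pm/dP_*$ exceed a constant $c$ on an event of $P_*$ probability at least $\frac34$. It follows that $E_+R_++E_-R_-\ge cp_n^{1/2}$. Since $nE_\pm\inf_{\mathcal A}L_\pm\le nM_{a_\pm}(I)\le C$, one of the two densities $f_{a_\pm}$ has the required property. ∎

## 7. APPLICATIONS

Table 1 lists the exact order of

$$\inf_{\hat A}\ \sup_{f\in L^2}\ \frac{EL(\hat A)}{E\inf_{\mathcal A}L}-1$$

for scalar bandwidths. By Theorems 3 and 4, a minimizer of $CV$ over diagonal or unrestricted matrices attains the same order, and no rule does better there. For the univariate histogram and frequency polygon, the cost is of the order of the reciprocal square root of the Terrell–Scott numbers $(2n)^{1/3}$ and $(147n/2)^{1/5}$.

*Table 1. Worst-Case Relative Cost of Choosing the Bandwidth From the Data*

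| Estimate | Dimension | Cost |
|---|---|---|
| Histogram, random origin | 1 | $n^{-1/6}$ |
| | 2 | $(n^{-1}\log n)^{1/4}$ |
| | 3 or more | $n^{-1/4}$ |
| Frequency polygon, random origin | 1 | $n^{-1/10}$ |
| Gaussian or Epanechnikov kernel | 1, 2, 3 | $n^{-1/10},\ n^{-1/6},\ n^{-3/14}$ |
| | 4 | $(n^{-1}\log n)^{1/4}$ |
| | 5 or more | $n^{-1/4}$ |

Lemma 1 can also be applied to the data themselves.

*Corollary.* For the Gaussian kernel and any data set with $n\ge2$, suppose that $h\mapsto CV(hA)$ is stationary at $h=1$. Then no bin contains more than $Cnp_n$ observations.

*Proof.* Let $\phi_n$ be the empirical characteristic function. We have

$$CV(A)=\int\{b(A^Tt)-1\}|\phi_n|^2\frac{dt}{(2\pi)^d}+\frac{2K_A(0)}n-\frac2{n^2(n-1)}\sum_{i\ne l}K_A(X_i-X_l).$$

On replacing $A$ by $hA$, the last two terms have derivative $O(1/nv_A)$ at $h=1$. The function $t\cdot\nabla b(t)$ is nonnegative, and it is at least $c|t|^4$ on the unit ball. Stationarity therefore gives $\beta\le C/n$ in Lemma 1, applied to the empirical distribution. ∎

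On the line, then, a cross-validated Gaussian estimate always uses at least $cn^{1/5}$ bins to cover any half of the sample.

## 8. CONCLUSIONS

The oversmoothing bound was proposed as a substitute for data-based selection. It also explains why such selection works uniformly. Stone (1984) already used a lower bound on the bias, with constants that depend on the density. Theorem 1 supplies one that does not, and the densities that nearly attain it determine the worst case.

For a fixed smooth univariate density and a kernel of order 2, Hall and Marron (1987) found a relative excess error of order $n^{-1/5}$. The slower uniform rate $n^{-1/10}$ comes from densities for which two distant bandwidths are nearly tied.

The results have limits. We have not evaluated the constants. The random origin cannot simply be dropped, since a histogram with a fixed origin can reproduce a uniform density exactly. Square integrability is needed for the loss to be finite, and cross-validation can be inconsistent at densities with a strong pole (Devroye 1989).

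## APPENDIX A: VERIFICATION OF CONDITIONS A

*Kernels.* Let $K$ be an even Lipschitz density that decays exponentially together with its gradient. Then $\tilde G=\tilde K^2$ and $b=(1-\tilde K)^2$. Since $1-\tilde K\asymp\min(|t|,1)^2$, the order is 2. A signed kernel with the same regularity qualifies, with order $k$, if $|1-\tilde K|\asymp\min(|t|,1)^k$.

*Histogram.* Put $\Delta(x)=(1-|x|)_+$ and $\sigma(t)=\sin(t/2)/(t/2)$. Two points that differ by $x$ share a bin of a randomly shifted unit grid with probability $\prod\Delta(x_i)$. Hence $K=G=\prod\Delta(x_i)$ and $b=1-\prod\sigma(t_i)^2$. The order is 1.

*Frequency polygon, $d=1$.* Each observation contributes the function $\Delta$ centered at the midpoint of its bin. Averaging over the origin gives

$$K=\Delta*1_{[-1/2,1/2]},\qquad G(x)=\tfrac23\Delta(x)+\tfrac16\Delta(x-1)+\tfrac16\Delta(x+1).$$

Thus $\tilde K=\sigma^3$ and

$$\tilde G=\sigma^2\,\frac{2+\cos t}3=\sigma^2\sum_{j\in\mathbb Z}\sigma(t+2\pi j)^4\ge\tilde K^2.$$

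So $b\ge(1-\tilde K)^2>0$ for $t\ne0$. Also $b\to1$ at infinity and $b\sim49t^4/2880$ at zero. The order is 2.

## APPENDIX B: PROOF OF LEMMA 2

Let $w=|\phi|\,1_{\{|t|>1\}}$. By (5.2), $\|w\|^2\le CB(I)\le C/n$, so $\|w\|\le Cp_n$. Let $e_j$ be the indicator of $E_{A_j}$, normalized in $L^2$.

Split $\int_{E_{A_j}}|\phi|$ at the unit ball. Using (5.3) and $\operatorname{vol}(E_A)^{1/2}=Cv_A^{-1/2}\le Cm(A)$, we get

$$\rho_j\le Cp_n\kappa_j^{-1/2}+C\langle w,e_j\rangle.$$

By (5.4), $\sum\kappa_j^{-r/2}\le C$ for $r\ge r_0$. It remains to show that $\sum\langle u,e_j\rangle^r\le C$ for every nonnegative $u$ with $\|u\|=1$. This is an elementary instance of the integrability of matrix coefficients of group representations (compare Cowling 1979), and we prove it directly.

Let $s_1,\dots,s_d$ be the singular values of $A_i^{-1}A_j$. Enclosing the intersection of the two ellipsoids in a box gives

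$$\langle e_i,e_j\rangle\le C\prod_l\min(s_l,1/s_l)^{1/2}\le C\kappa(A_i^{-1}A_j)^{-1/2}.\tag{B.1}$$

Fix $0<\lambda\le1$ and consider the indices $j$ with $\langle u,e_j\rangle>\lambda$. If $N$ of them have pairwise inner products at most $\lambda^2/2$, then

$$N^2\lambda^2\le\Big\|\sum e_j\Big\|^2\le N+N^2\lambda^2/2,$$

so $N\le2/\lambda^2$. Take a maximal such family. Every other index $j$ under consideration has $\langle e_i,e_j\rangle>\lambda^2/2$ for some $i$ in the family. By (B.1), $\kappa(A_i^{-1}A_j)\le C\lambda^{-4}$. Now (5.4) gives

$$\#\{j:\langle u,e_j\rangle>\lambda\}\le C\lambda^{-2-4D}.$$

Since $\langle u,e_j\rangle\le1$, integrating against $r\lambda^{r-1}d\lambda$ on $(0,1]$ completes the proof for $r\ge4D+3$. ∎
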